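# Aggregating regression procedures under all $L_p$ losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared $L_2$ loss, competing with the best $l_1$-constrained linear combination of $M=n^\tau$ regression procedures costs polynomially more than competing with the best single one. We determine how this gap depends on the loss. For a bounded regression function, bounded candidates, an unknown random design and sub-Gaussian errors, we find the optimal order of both prices under every $L_p$ loss, $1\le p<\infty$, for all $M\ge2$ and $n\ge\log M$. A constant factor in front of the oracle risk is allowed. The polynomial gap persists exactly when $p<4$. For $p\ge4$ and $M=n^\tau$, the two prices for the $p$th power of the loss are $(\log n)^2/n$ and $(\log n)/n$, whatever $\tau>0$. When $M$ grows at least polynomially, one estimator attains both prices for all $p$ at once. It rests on a nonlinear combining rule that competes with the best candidate in every rearrangement-invariant norm simultaneously, which linear combinations cannot do in general.

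*Keywords:* aggregating procedures; convex aggregation; covariate shift; $L_p$ loss; minimax rate; rearrangement-invariant norm

## 1. Introduction

Yang (2004) distinguished two purposes of combining $M$ regression procedures. *Combining for adaptation* tries to match the best candidate, and costs $(\log M)/n$ in squared $L_2$ risk. *Combining for improvement* tries to match the best linear combination whose coefficients have $l_1$ norm at most one. Complementing Juditsky and Nemirovski (2000), Yang showed that the second price is $\min(M/n,n^{-1/2})$ up to logarithms, and that one estimator can serve both purposes. Tsybakov (2003) found the exact orders. Bunea *et al.* (2007), Rigollet and Tsybakov (2011) and Wang *et al.* (2014) treated further constraints on the coefficients, and Peng (2026) studied optimal rates for affine candidates.

All of this concerns the $L_2$ loss, which is tolerant of large errors on a small part of the population. Less is known for other norms of $\hat f-f$. The closest work is Goldenshluger (2009). In the white noise model, and for a given $p$, he selects among arbitrary estimators under the $L_p$ loss by probing them with test functions, in the tradition of Yatracos (1985). He also handles convex combinations through a net of the simplex, but this does not identify their optimal price. Juditsky and Nemirovski (2021) give a related rule for a given seminorm. Near-optimality under many losses at once is known for particular methods and smoothness classes, notably wavelet shrinkage (Donoho *et al.* 1995).

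We answer two questions for arbitrary bounded candidates, a bounded regression function, an unknown design distribution and sub-Gaussian errors.

The first is how much improvement costs under other losses. For $M=n^\tau$ and the risk $\mathrm E\|\hat f-f\|_p^p$, the optimal remainders have the following orders, when a constant multiple of the oracle risk is allowed.

| | $1\le p\le2$ | $2<p<4$ | $4\le p<\infty$ |
|---|---|---|---|
| Adaptation | $(\log n/n)^{p/2}$ | $\log n/n$ | $\log n/n$ |
| Improvement, $0<\tau\le\frac12$ | $n^{-(1-\tau)p/2}$ | $n^{-1+\tau(2-p/2)}$ | $(\log n)^2/n$ |
| Improvement, $\tau>\frac12$ | $(\log n/n)^{p/4}$ | $(\log n/n)^{p/4}$ | $(\log n)^2/n$ |

Theorems 2 and 3 give the exact orders for all $M\ge2$ and $n\ge\log M$. The first row and first column follow from familiar arguments, and the substance lies in the other four entries. At $p=4$, both the polynomial gap between the two purposes and the change of regime at $M=\sqrt n$ disappear. One extra logarithm remains, and it is necessary.

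The second question is whether the loss must be chosen in advance. The best candidate changes with the loss, and in general no linear combination is good for two losses at once. We construct a nonlinear aggregate that competes with the best candidate in every rearrangement-invariant norm simultaneously (Theorem 1). From it we obtain one estimator attaining the whole table (Corollary 1). We also obtain the price of improvement, up to logarithmic factors, for every such norm (Theorem 4).

Section 2 contains the algorithms and the main bounds. Section 3 treats all purposes and all $p$ together. Section 4 gives two illustrations, and Section 5 considers general norms. The longer proofs are in Section 6.

## 2. Risk bounds under general losses

We observe independent copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, where $Y=f(X)+\varepsilon$ and $X$ has an unknown distribution $P$. We write $Pu=\int u\,dP$, and $\|\cdot\|_p$ for the norm of $L_p(P)$. The candidates are functions $\varphi_1,\dots,\varphi_M$, and
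$$\mathbf F=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j|\theta_j|\le1\Big\}.$$
To combine procedures, one fits them on half of the data and applies our results conditionally to the other half. The benchmarks then involve the procedures at half the sample size, as in Yang (2004).

We use the following conditions. Other known bounds reduce to these by rescaling.

A1. The function $f$ and all candidates take values in $[-1,1]$.

A2. $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\varepsilon^2\mid X)\le1$.

A3. $\mathrm E(e^{\lambda\varepsilon}\mid X)\le e^{\lambda^2/2}$ for all real $\lambda$.

Condition A3 implies A2. The positive constants $C,c$ are absolute, while $C_p,c_p$ depend only on $p$. Their values may change from line to line.

Let $u^*$ be the decreasing rearrangement of $|u|$, a function on $(0,1)$. A *symmetric norm* is $\|u\|_E=\|u^*\|_E$, where $E$ is a rearrangement-invariant Banach function space on $(0,1)$. The $L_p$, Orlicz and Lorentz norms are examples. So is the mean error on the worst fraction $q$ of the population,
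$$\|u\|_{(q)}=\frac1q\int_0^qu^*=\min_{t\ge0}\Big\{t+\frac{T(u;t)}q\Big\},\qquad T(u;t)=P(|u|-t)_+ .$$
Note that $T(u+v;s+t)\le T(u;s)+T(v;t)$.

The Hardy–Littlewood–Pólya principle says that $\|u\|_{(q)}\le\|v\|_{(q)}$ for all $q$ implies $\|u\|_E\le\|v\|_E$ (Bennett and Sharpley 1988, Chapter 2, Section 4). A nonincreasing $h\ge0$ satisfies $h(q)\le\|h\|_{(q)}$. Hence, for such $h$ and $A\ge0$,
$$\|u\|_{(q)}\le A\|v\|_{(q)}+h(q)\ \text{ for all }q\quad\Longrightarrow\quad\|u\|_E\le A\|v\|_E+\|h\|_E .\tag{1}$$

### 2.1. An algorithm to combine for adaptation under all symmetric losses

Let $g_0,g_1,\dots$ be a finite or countable list of candidates, with prior weights $\pi_j>0$ for $j\ge1$ and $\sum_{j\ge1}\pi_j\le1$. The candidate $g_0$ is a default, for which almost no price will be paid. Fix $0<\alpha<1$ and $n\ge2$. Put $J=\lceil\log_2n\rceil$, $t_k=2^{-k}$ for $0\le k\le J$, and
$$L_0=0,\qquad L_j=\log\frac{6(J+1)}{\alpha\pi_j}\quad(j\ge1),\qquad\lambda_k(j)=\frac{23L_j}{nt_k}.$$
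Let $[y]_s$ denote $y$ clipped to $[-s,s]$, and let $P_n$ denote the sample average.

*Step 1.* For $i\ne j$ and each $k$, let $\psi=\operatorname{sign}(g_i-g_j)1\{|g_i-g_j|>6t_k\}$ and compute
$$D_k(i,j)=P_n\big\{(g_i-[Y]_{1/t_k})\psi-2t_k|\psi|\big\}-\lambda_k(i)-\lambda_k(j).$$

*Step 2.* Score candidate $i$ at level $k$ by
$$r_k(i)=\max_{l\le k}\sup_{j\ne i}D_l(i,j)_++4\lambda_k(i).$$
Let $i_k$ minimize this score and put $r_k=r_k(i_k)$. Both $r_k(i)$ and $r_k$ are nondecreasing in $k$.

*Step 3.* Retain level $J$. Having retained level $k$, retain next the largest $l$ with $r_l<r_k/2$, and stop when there is none. Call the retained levels $k_1<\dots<k_m=J$, and put $H_a=g_{i_{k_a}}$.

*Step 4.* Output $\tilde f=[H]_1$, where
$$H=H_1+\sum_{a=1}^{m-1}[H_{a+1}-H_a]_{6t_{k_a}}.$$

Thus a candidate that avoids large errors is corrected, by a limited amount, towards one that is more accurate at most points.

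**Theorem 1.** *Assume* A1 *and* A2, *and put $h_j(q)=\min\{1,\sqrt{L_j/(nq)}\}+1/n$. With probability at least $1-\alpha$, for all $j\ge0$ and $0<q\le1$,*
$$\|\tilde f-f\|_{(q)}\le38\|g_j-f\|_{(q)}+Ch_j(q).\tag{2}$$
*On the same event, for every symmetric norm,*
$$\|\tilde f-f\|_E\le\inf_j\big\{38\|g_j-f\|_E+C\|h_j\|_E\big\}.\tag{3}$$

*Remark 1.* In (2), the price on a fraction $q$ of the population is the usual price at sample size $nq$. For $j\ge1$, integration gives
$$\|h_j\|_p\le C_p(L_j/n)^{1/\max(p,2)}\quad(p\ne2),\qquad\|h_j\|_2\le C(L_j\log n/n)^{1/2}.\tag{4}$$
The default candidate will remove the extra logarithm at $p=2$.

*Remark 2.* For $M$ candidates the algorithm takes $O(M^2n\log n)$ operations. Step 1 uses tests of Yatracos type. The thinning in Step 3 is borrowed from the proof of $K$-divisibility in interpolation theory (Brudnyi and Krugljak 1991).

**Proof of Theorem 1.** Fix $i\ne j$ and $t=t_k$, and let $W$ be the variable averaged in Step 1. Since $\mathrm E(Y^2\mid X)\le2$, we have $|W|\le4/t$ and $\mathrm EW^2\le20P|\psi|$. Also $|Y-[Y]_{1/t}|\le tY^2/4$, so clipping changes the mean of $W$ by at most $tP|\psi|/2$.

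By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|P_nW-\mathrm EW|\le\sqrt{\frac{40xP|\psi|}n}+\frac{8x}{3nt}\le\frac t2P|\psi|+\frac{23x}{nt}.$$
Take $x=L_i+L_j$. The failure probabilities sum to at most $6(J+1)\sum_{j\ge1}e^{-L_j}\le\alpha$. On the remaining event,
$$P(g_i-f)\psi-3tP|\psi|-2\lambda_k(i)-2\lambda_k(j)\le D_k(i,j)\le P(g_i-f)\psi-tP|\psi|.$$
The right side is at most $T(g_i-f;t_k)$, which is nondecreasing in $k$. This gives the first inequality below. Adding the lower bounds for $(i,j)$ and $(j,i)$ gives the second, which is trivial for $i=j$:
$$r_k(j)\le T(g_j-f;t_k)+4\lambda_k(j),\qquad T(g_i-g_j;6t_k)\le r_k(i)+r_k(j).\tag{5}$$

Write $\rho_a=r_{k_a}$, $s_a=6t_{k_a}$ and $d_a=H_{a+1}-H_a$. By (5) and monotonicity of the scores, $T(d_a;s_a)\le2\rho_{a+1}$. For each $b$,
$$H-H_b=\sum_{a\ge b}[d_a]_{s_a}-\sum_{a<b}(d_a-[d_a]_{s_a}).$$
The first sum is bounded by $2s_b$ in absolute value. The second has $L_1$ norm at most $\sum_{a<b}2\rho_{a+1}\le4\rho_b$. Hence $T(H-H_b;2s_b)\le4\rho_b$.

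Given $k$, take the least $b$ with $k\le k_b$. Step 3 ensures $\rho_b\le2r_k\le2r_k(j)$ for every $j$. Therefore
$$T(H-H_b;12t_k)\le8r_k(j),\qquad T(H_b-g_j;6t_k)\le\rho_b+r_k(j)\le3r_k(j).$$
Together with (5), this yields $T(\tilde f-f;19t_k)\le12T(g_j-f;t_k)+44\lambda_k(j)$. Rounding $t$ up to a level, and using $|\tilde f-f|\le2$ when $t>1$, we get
$$T(\tilde f-f;38t)\le12T(g_j-f;t)+\frac{CL_j}{nt}\qquad(t\ge1/n).$$
Let $t^*$ attain the minimum defining $\|g_j-f\|_{(q)}$, and take $t=t^*+\sqrt{L_j/(nq)}+1/n$. Together with $|\tilde f-f|\le2$, this proves (2). Then (1) gives (3). □

### 2.2. Linear combining under a given $L_p$ loss

Let $M\ge2$, $n\ge\log M$, $\bar p=\max(p,2)$ and $R=\min(M,n/\log M)$. On the scale of the norm, the two prices are
$$a_p=\Big(\frac{\log M}n\Big)^{1/\bar p},\qquad
b_p=\begin{cases}M^{-1/2}(M^2/n)^{1/\bar p},&p<4,\ M\le\sqrt n,\\[3pt]
\big(\log(eM/\sqrt n)/n\big)^{1/4},&p<4,\ M>\sqrt n,\\[3pt]
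\big(\log M\cdot\log(eR)/n\big)^{1/p},&p\ge4.\end{cases}$$

We first work on a fixed design of $N=n+1$ points and identify functions with vectors. Let $\mu$ be the uniform distribution on the $N$ indices. Write $|\cdot|_p$ for the norm of $L_p(\mu)$, $\langle u,v\rangle=\mu(uv)$, and $p^*$ for the conjugate exponent. We observe $y=f+\xi$, where the $\xi_i$ are independent and
$$\mathrm Ee^{\lambda\xi_i}\le e^{5\lambda^2/2}\quad\text{for all }\lambda.\tag{6}$$
The main technical result supplies test vectors that detect the $L_p$ norm on $\mathbf F$ while responding little to noise.

**Lemma 1.** *Assume* A1 *and* (6). *Let $\Delta=b_p$ and $S=\{g\in\mathbf F:|g|_p=\Delta\}$. There are nonrandom vectors $\psi_g$, $g\in S$, not depending on $f$ or on the law of $\xi$, such that*
$$|\psi_g|_{p^*}\le C_p\Delta^{p-1},\qquad\langle g,\psi_g\rangle\ge c_p\Delta^p,\qquad\Big(\mathrm E\sup_{g\in S}|\langle\xi,\psi_g\rangle|^p\Big)^{1/p}\le C_p\Delta^p.$$

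On the fixed design, let $\hat g$ minimize $\sup_{g\in S}|\langle y-u,\psi_g\rangle|$ over $u\in\mathbf F$. If $S$ is empty, take $\hat g=0$. Average this rule over all relabellings of the indices, and call the resulting equivariant rule $\mathcal A$.

For the random design, let $B_1,\dots,B_n$ be independent fair bits and define
$$\hat f(x)=\mathrm E_B\,\mathcal A_N(X_1,\dots,X_n,x;\ 2B_1Y_1,\dots,2B_nY_n,0),\tag{7}$$
where $\mathcal A_N$ is the last coordinate. The new point is thus treated as an observation whose response happens to be masked. This is a leave-one-out device in the spirit of Haussler *et al.* (1994). Measurability can be ensured by first rounding the candidates' values to an arbitrarily fine grid, so that only finitely many design matrices occur.

### 2.3. An upper bound

**Theorem 2.** *Assume* A1 *and* A3, *and let $1\le p<\infty$, $M\ge2$ and $n\ge\log M$. The estimator* (7) *satisfies*
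$$\mathrm E\|\hat f-f\|_p^p\le C_p\Big(\inf_{u\in\mathbf F}\|u-f\|_p^p+b_p^p\Big).\tag{8}$$
*There is also an estimator $\check f$, likewise not using $P$, with*
$$\mathrm E\|\check f-f\|_p^p\le C_p\Big(\min_j\|\varphi_j-f\|_p^p+a_p^p\Big).\tag{9}$$
*The constant $C_p$ is bounded on compact subsets of $[1,4)$ and of $[4,\infty)$.*

*Remark 3.* We make no claim about the best leading constant, and we do not give an efficient way to compute (7).

**Proof of Theorem 2.** On the fixed design, take $u\in\mathbf F$ and suppose $|\hat g-u|_p=2\gamma\Delta$ with $\gamma\ge1$. Since $\mathbf F$ is convex and symmetric, $g=(\hat g-u)/(2\gamma)$ belongs to $S$. By Lemma 1 and the definition of $\hat g$,
$$2\gamma c_p\Delta^p\le\langle\hat g-u,\psi_g\rangle\le2C_p\Delta^{p-1}|u-f|_p+2\sup_{g'\in S}|\langle\xi,\psi_{g'}\rangle|.$$
Including the case $|\hat g-u|_p<2\Delta$, we obtain
$$\mathrm E|\hat g-f|_p^p\le C_p(|u-f|_p^p+\Delta^p).\tag{10}$$
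By convexity the same holds for $\mathcal A$.

Now add an independent triple $(X_N,Y_N,B_N)$ and put $y_i=2B_iY_i$ for $i\le N$. Given the design, $\xi_i=2B_i\varepsilon_i+(2B_i-1)f(X_i)$ satisfies (6). Jensen's inequality and exchangeability give
$$\mathrm E\|\hat f-f\|_p^p\le\mathrm E\big(|\mathcal A_N-f(X_N)|^p\mid B_N=0\big)\le2\,\mathrm E|\mathcal A-f|_p^p .$$
Since $\mathrm E|u-f|_p^p=\|u-f\|_p^p$, (8) follows from (10).

For (9) we use Goldenshluger's test functions. For each difference $g=\varphi_i-\varphi_j$ with $|g|_p\ge a_p$, let $\psi=\operatorname{sign}(g)|g|^{p-1}/|g|_p^{p-1}$. Select $\hat\jmath$ to minimize $\max_\psi|\langle y-\varphi_j,\psi\rangle|$. As above,
$$|\varphi_{\hat\jmath}-\varphi_j|_p\le a_p+2|\varphi_j-f|_p+2\max_\psi|\langle\xi,\psi\rangle|.$$
Each $\psi$ has $|\psi|_2^2\le(2/a_p)^{\bar p-2}$. The maximum therefore has $p$th moment at most $C_p(a_p^{2-\bar p}\log M/n)^{p/2}=C_pa_p^p$. Apply the conversion (7) to this rule. The local boundedness of the constants can be read from this proof and that of Lemma 1. □

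### 2.4. A lower bound

**Theorem 3.** *Let $X$ be uniform on $[0,1]$ and let $\varepsilon$ be standard normal and independent of $X$. For every $1\le p<\infty$, $M\ge2$ and $n\ge\log M$, there are $M$ candidates bounded by one such that every estimator satisfies*
$$\sup_{f\in\mathbf F}\Pr\big(\|\hat f-f\|_p\ge c\,b_p\big)\ge\tfrac15 .$$
*For another choice of candidates, the same holds with $\{\varphi_1,\dots,\varphi_M\}$ in place of $\mathbf F$ and $a_p$ in place of $b_p$.*

The oracle risk is zero in these examples. Hence neither remainder in Theorem 2 can be reduced in order, however large a leading constant one accepts.

The exponent four can be understood as follows, ignoring logarithms. An $l_1$-constrained combination can take arbitrary signs at height $t$ on about $\min(M,t^{-2})$ cells. A sign is undetectable on a cell of probability $1/(nt^2)$. The resulting risk is $t^{p-2}\min(M,t^{-2})/n$. For $p<4$ the worst errors are low and numerous. For $p>4$ they are tall and few, and additional candidates hardly matter. At $p=4$ all heights between $M^{-1/2}$ and one contribute equally, and the proof must show that their contributions do not add up.

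## 3. Multi-direction aggregation for all losses

We now remove the need to choose either the purpose or the loss. Let $n\ge4$ be even and $\ell=\lceil\log n\rceil$.

On the first half of the sample, compute the estimator (7) for each $p$ in the grid $\{1+i/\ell:0\le i\le\ell^2\}$. Also compute the estimator in (9) for $p=2$, and make it the default $g_0$. On the second half, run the algorithm of Section 2.1 with $\alpha=1/n$. Divide prior mass $\frac12$ equally among the grid estimators and mass $\frac12$ equally among $\varphi_1,\dots,\varphi_M$. Call the result $f^\dagger$.

**Corollary 1.** *Assume* A1 *and* A3. *Suppose $M\ge n^\tau$ for some $\tau>0$, and $n\ge2\log M$. For every $1\le p<\infty$,*
$$\mathrm E\|f^\dagger-f\|_p^p\le C_{p,\tau}\min\Big\{\min_j\|\varphi_j-f\|_p^p+a_p^p,\ \ \inf_{u\in\mathbf F}\|u-f\|_p^p+b_p^p\Big\}.$$

The estimator depends on neither $p$ nor $\tau$. The best candidate, the best coefficients and the better of the two purposes may all change with $p$.

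## 4. Two illustrations

*A gain beyond linear combining.* Let $a=n^{-1/5}$ with $n$ large, and take disjoint sets $A_0,A_1,A_2$ of probabilities $\frac13,\frac13,a^2$. Put
$$f=1_{A_0},\qquad\varphi_1=f+a1_{A_1},\qquad\varphi_2=f+1_{A_2}.$$
For any real $\theta_1,\theta_2$, one of $|\theta_1+\theta_2-1|$, $|\theta_1|$, $|\theta_2|$ is at least $\frac13$. So every linear combination has $L_1$ error at least $a/9$ or $L_4$ error at least $\sqrt a/3$. The best candidate's errors in these norms are at most $a^2$ and $a$, respectively. Hence no linear combination, even with data-dependent coefficients, is competitive in both norms. By (3) and (4), $\tilde f$ is, with probability at least $1-1/n$.

There is a gain in $L_2$ as well. Every linear combination has $L_2$ error at least $a/6$. In (2), however, the candidate may depend on $q$, so
$$(\tilde f-f)^*(q)\le38\min(a,a^2/q)+C\min\{1,\sqrt{\log n/(nq)}\}.$$
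Integration gives $\|\tilde f-f\|_2\le Ca^{3/2}$, which is polynomially smaller.

*Unknown covariate shift.* Suppose the aggregate will be used under a distribution $Q$ with $V(Q)=P(dQ/dP)^2<\infty$. The Cauchy–Schwarz inequality and its equality case give
$$\sup_QV(Q)^{-1/2}\int(\hat f-f)^2dQ=\|\hat f-f\|_4^2 .$$
Under A1 and A3, with $M=n^\tau$ and $f\in\mathbf F$, Theorem 2 bounds the expectation of this supremum by a multiple of $(\log n)/\sqrt n$. Theorem 3 shows that this order is optimal. For $\tau>\frac12$, protection against all such shifts thus costs only a factor $\sqrt{\log n}$ beyond the classical price. No information on $Q$ is used. By comparison, Ma *et al.* (2023) treat square-integrable likelihood ratios in kernel regression by reweighting with the truncated ratio.

## 5. Generalization

For a general symmetric norm, Yang's reduction of improvement to adaptation can be carried out with Theorem 1 as the building block. Put
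$$h(q)=\min\Big\{1,\ \Big(\frac M{nq}\Big)^{1/2},\ (nq)^{-1/4}\Big\}.$$
Apart from logarithms, this is the $L_2$ price of improvement at sample size $nq$.

**Theorem 4.** *Let $M,n\ge2$. Under* A1 *and* A2 *there is one estimator such that, with probability at least $1-1/n$, for every symmetric norm,*
$$\|\tilde f-f\|_E\le38\inf_{u\in\mathbf F}\|u-f\|_E+C\sqrt{\log(Mn)}\,\|h\|_E .$$
*Conversely, in the model of Theorem 3, for every symmetric norm there are $M$ candidates bounded by one such that every estimator satisfies*
$$\sup_{f\in\mathbf F}\Pr\big(\|\hat f-f\|_E\ge c\|h\|_E/\log n\big)\ge\tfrac15 .$$

We do not determine the logarithmic factors for a general norm.

## 6. Proofs of the results

We use Maurey's sampling argument (Pisier 1981), as Yang (2004) does. Call $\pm\varphi_1,\dots,\pm\varphi_M$ the *atoms*. Each $g\in\mathbf F$ is the mean of a distribution on the atoms. Let $g^{(s)}$ be the average of $s$ independent draws from it. At every point,
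$$\mathrm E(g^{(s)}-g)^2\le1/s,\qquad\Pr(|g^{(s)}-g|>x)\le2e^{-sx^2/2}.\tag{11}$$
The set $\mathcal N_s$ of all averages of $s$ atoms satisfies
$$\log|\mathcal N_s|\le\log\binom{2M+s}s\le\min\{s\log(e+2eM/s),\ 2M\log(2M+s)\}.\tag{12}$$

**Proof of Lemma 1.** We may assume $S$ is nonempty, so $\Delta\le1$.

*Part 1: $p\le2$.* There is a $(\Delta/4)$-net of $S$ in $L_p(\mu)$ with log-cardinality at most $Cn\Delta^2$. For $M\le\sqrt n$ this is the volume bound in dimension at most $M$. For $M>\sqrt n$, use $\mathcal N_s$ with $s=\lceil16/\Delta^2\rceil$.

Let $\bar g$ be a net point within $\Delta/4$ of $g$, and put $\psi_g=\operatorname{sign}(\bar g)|\bar g|^{p-1}$. Then
$$|\psi_g|_2\le|\psi_g|_{p^*}=|\bar g|_p^{p-1},\qquad\langle g,\psi_g\rangle\ge|\bar g|_p^{p-1}(|\bar g|_p-\Delta/4).$$
The maximal inequality for sub-Gaussian variables completes this case.

*Part 2: reduction to level sets for $p>2$.* Say that we are in *Case I* if $p<4$ and $M\le\sqrt n$, or if $p\ge4$ and $M\le n/\log M$. Otherwise we are in *Case II*. Put $t_*=M^{-1/2}$ in Case I and $t_*=\Delta/2$ in Case II. Sums over $t$ run over the levels $t=2^kt_*\le1$, $k\ge0$. Let $\eta=2^{-p-4}$.

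For each level we shall construct a distribution $\Pi_t$ on $\{-1,0,1\}^N$ that does not depend on $g$. For each $g\in S$ we shall construct a random vector $v_t$ in this set, whose law has Kullback–Leibler divergence $K_t(g)$ from $\Pi_t$. They will satisfy, with $\sum_t\eta_t\le\eta$,
$$t^p\,\mathrm E\mu|v_t|\le t^p\mu(|g|>t/4)+\eta_t\Delta^p,\tag{13}$$
$$t^{p-1}\mathrm E\langle g,v_t\rangle\ge\tfrac14t^p\mu(|g|>t)-\eta_t\Delta^p,\tag{14}$$
$$\sum_tt^{p-2}\{1+K_t(g)\}\le C_pn\Delta^p.\tag{15}$$

Granting this, define
$$\psi_g=\psi^0_g+\sum_tt^{p-1}\mathrm Ev_t .$$
In Case II, $\psi_g^0=0$. In Case I, take an $\epsilon\Delta$-net of $S$ in $L_p(\mu)$, contained in $S$, with $\epsilon=\eta/(p+1)$ and at most $(3/\epsilon)^M$ points. With $\bar g$ the net point nearest to $g$, put
$$\psi_g^0=\operatorname{sign}(\bar g)\min(|\bar g|,t_*)^{p-1}.$$

We check the three assertions in turn. By (13) and geometric summation,
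$$\sum_tt^p\,\mathrm E\mu|v_t|\le C_p\Delta^p.\tag{16}$$
Since $|v_t|\in\{0,1\}$, we have $(\sum_tt^{p-1}|v_t|)^{p^*}\le4\sum_tt^p|v_t|$ pointwise. Also $|\psi_g^0|_{p^*}\le\Delta^{p-1}$. Jensen's inequality and (16) give the first assertion.

For the second, let $\Lambda=\mu\min(|g|,t_*)^p$ and $\Gamma=\sum_tt^p\mu(|g|>t)$, so that $\Delta^p\le\Lambda+2^p\Gamma$. In Case II, $\Lambda\le\Delta^p/4$. In Case I, Hölder's inequality and the triangle inequality give
$$\langle g,\psi_g^0\rangle\ge\mu\min(|\bar g|,t_*)^p-\epsilon\Delta^p\ge\Lambda-(p+1)\epsilon\Delta^p=\Lambda-\eta\Delta^p.$$
By (14), the levels contribute at least $\Gamma/4-\eta\Delta^p$. In both cases $\langle g,\psi_g\rangle\ge\eta\Delta^p$.

For the third, define
$$Z_t^\pm=\log\int\exp\big\{\pm tN\langle\xi,v\rangle-\tfrac52t^2N\mu(v^2)\big\}\,\Pi_t(dv).$$
These variables do not depend on $g$, and $\mathrm Ee^{Z_t^\pm}\le1$ by (6). Hence $Z_t=\max(0,Z_t^+,Z_t^-)$ has $\mathrm EZ_t^p\le C_p$. The variational formula for relative entropy gives, for all $g$ at once,
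$$t^{p-1}|\langle\xi,\mathrm Ev_t\rangle|\le\tfrac52t^p\,\mathrm E\mu(v_t^2)+t^{p-2}\{K_t(g)+Z_t\}/N.\tag{17}$$
Sum over $t$ and use (15), (16) and Minkowski's inequality.

In Case I, also apply (17) with $t=t_*$ to $v=\psi_g^0/t_*^{p-1}$, using the uniform distribution on the net. Here $t_*^p\mu(v^2)\le\Delta^p$ because $2p-2\ge p$. The divergence is at most $C_pM$, and $t_*^{p-2}M=M^{2-p/2}\le Cn\Delta^p$. This proves the third assertion.

*Part 3: locating large values in Case I.* Let $\mathcal B$ be the $L_p(\mu)$ unit ball of the span of the candidates. By the theorem of Kiefer and Wolfowitz (1960), there is a probability measure $\nu$ on $\mathcal B$ such that $\Sigma=\int uu^{\mathsf T}d\nu$ has this span as its range and $u^{\mathsf T}\Sigma^+u\le M$ on $\mathcal B$. Here $\Sigma^+$ is the pseudoinverse.

Let $G\sim N(0,\Sigma)$, and let $\sigma$ be its vector of standard deviations. Since $p\ge2$, Jensen's inequality gives $|\sigma|_p\le1$. For $g\in S$ it follows that
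$$g^{\mathsf T}\Sigma^+g\le M\Delta^2,\qquad|g|\le\sqrt M\Delta\sigma\ \text{ pointwise},\qquad\mathrm E|G|_p^p\le p^{p/2}.\tag{18}$$
This use of an ellipsoid and Gaussian shifts follows the entropy estimates of Bourgain *et al.* (1989).

*Part 4: construction for $2<p<4$.* At level $t=\kappa t_*$, where $\kappa=2^k$, put
$$\beta=\frac{\eta}{2\kappa(4\sqrt p\,\kappa)^p}\le\frac16,\qquad s=\lceil32t^{-2}\log(2/\beta)\rceil.$$
By (11), at each point $\Pr(|g^{(s)}-g|>t/4)\le\beta$. In Case I let $g'=g+\kappa\Delta G$, independent of $g^{(s)}$, and set
$$v_t=1\{g^{(s)}>t/2,\ g'>t/2\}-1\{g^{(s)}<-t/2,\ g'<-t/2\}.$$
In Case II omit the conditions on $g'$.

Let $\zeta(x)=\Pr(|g'(x)|>t/2)$ in Case I and $\zeta=1$ in Case II. In both cases
$$\mu(\zeta)\le(4\sqrt p\,\kappa\Delta/t)^p .$$
This follows from (18) and Markov's inequality in Case I, and from $\kappa\Delta/t=2$ in Case II. We have the following pointwise bounds:

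- where $|g|\le t/4$, $\mathrm E|v_t|\le\beta\zeta$;
- where $|g|\le t$, $\mathrm Egv_t\ge-t\beta\zeta$;
- where $|g|>t$, $\mathrm Egv_t\ge t\{(1-\beta)/2-\beta\}\ge t/4$, by the symmetry of $G$.

These give (13) and (14) with $\eta_t=\eta/(2\kappa)$.

Let $\Pi_t$ be the law of the same expression when $g^{(s)}$ is replaced by a uniform element of $\mathcal N_s$ and $g'$ by $\kappa\Delta G$. In Case I the Gaussian shift contributes divergence at most $M/(2\kappa^2)=1/(2t^2)$. By data processing and (12),
$$1+K_t(g)\le C_p(k+1)^2t^{-2}\log(e+Mt_*^2).$$
As $p<4$, the sum in (15) is at most $C_pt_*^{p-4}\log(e+Mt_*^2)$. This is of order $M^{2-p/2}$ in Case I, and at most of order $\Delta^{p-4}\log(eM/\sqrt n)$ in Case II. Each equals $n\Delta^p$ in its case.

*Part 5: construction for $p\ge4$.* Sampling separately at each level would lose a logarithm at $p=4$. We instead describe all levels through one run of multiplicative weights.

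Let $A_t=\{\sqrt M\Delta\sigma>t\}$ in Case I, and let $A_t$ be the whole design in Case II. In both cases $A_t$ does not depend on $g$, contains $\{|g|>t\}$, and has $\mu(A_t)\le(\Delta/(t_*t))^p$. Put $\beta=\eta t_*^{p+1}/4$.

Enumerate the atoms as $u_1,\dots,u_{2M}$. For a probability vector $w$ let $g_w=\sum_jw_ju_j$, and write $g=g_{w^*}$. Start from the uniform $w$ and visit the levels in decreasing order, never resetting $w$. At level $t$, let
$$D=\{x\in A_t:|g(x)-g_w(x)|>t/4\}.$$
While $\mu(D)>\beta\mu(A_t)$, draw $x$ uniformly from $D$, multiply each $w_j$ by $e^{\lambda u_j(x)}$ with $\lambda=(t/4)\operatorname{sign}(g-g_w)(x)$, renormalize, and recompute $D$.

By Hoeffding's lemma, each update reduces $\mathrm{KL}(w^*\|w)$ by
$$\lambda g(x)-\log\sum_jw_je^{\lambda u_j(x)}\ge\lambda(g-g_w)(x)-\lambda^2/2\ge t^2/32 .$$
So the numbers $m_t$ of updates obey one bound across all levels:
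$$\sum_tm_tt^2\le32\log(2M).\tag{19}$$

At the end of level $t$, put $v_t=\operatorname{sign}(g_w)1\{|g_w|>t/2\}1_{A_t}$. Outside $D$ we have $|v_t|\le1\{|g|>t/4\}$ and $gv_t\ge t1\{|g|>t\}$. On $D$ each inequality fails by at most two. Since $\mu(D)\le\beta(\Delta/(t_*t))^p$, (13) and (14) hold with $\eta_t=2\beta t_*^{-p}/t$. These sum to at most $\eta$.

Define $\Pi_t$ by a run that ignores $g$. At each stage a fair coin decides whether to end the level. If the level continues, $x$ is uniform on $A_t$ and the sign of $\lambda$ is fair. A level with empty $A_t$ ends at once. Relative to this run, each actual update has likelihood ratio at most $4/\beta$, and each end of a level has ratio at most two. Hence
$$K_t(g)\le\mathrm E\sum_{t'\ge t}\{m_{t'}\log(4/\beta)+\log2\}.$$
Using $t^{p-2}\le t^2$, $\sum_{t\le t'}t^2\le\frac43t'^2$ and (19), the sum in (15) is at most $C_p\log(2M)\log(2/t_*)$.

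Finally, $\log(2/t_*)\le C\log(eR)$. In Case I this holds because $R=M$. In Case II it holds because $\Delta^p\ge(\log M)/n=1/R$. This proves (15) and the lemma. □

*Remark 4.* Zhang (2002) used online updates to bound covering numbers at a single scale. Decompositions by level sets appear in work on restricted isometries (Bourgain 2014; Haviv and Regev 2017), and square-summable bounds across scales recall Talagrand's (2014) ellipsoid theorem. Carrying the weights from one level to the next, as in (19), is what gives the exact order here.

The lower bounds use a standard combination of the arguments of Assouad and Fano.

**Lemma 2.** *In the model of Theorem 3, let $f_z$, $z\in\{1,\dots,m\}^d$, $m\ge2$, be regression functions. Suppose $n\|f_z-f_{z'}\|_2^2\le(\log m)/16$ whenever $z,z'$ differ in one coordinate. Suppose also that, in a given norm, $\|f_z-f_{z'}\|\ge2\rho$ whenever they differ in at least $d/6$ coordinates. Then every estimator has $\max_z\Pr_z(\|\hat f-f_z\|\ge\rho)\ge\frac15$.*

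**Proof.** Draw $z$ uniformly and let $f_{\hat z}$ be nearest to $\hat f$. Given all coordinates but one, the $m$ possible laws of the data have pairwise divergences at most $(\log m)/32$. The remaining coordinate is then estimated wrongly with probability at least $\frac13$, by Fano's inequality if $m\ge3$ and by Pinsker's if $m=2$. So at least $d/6$ coordinates are wrong with probability at least $\frac15$. On that event $2\rho\le\|f_{\hat z}-f_z\|\le2\|\hat f-f_z\|$. □

**Proof of Theorem 3.** Unused candidates are set to zero.

*(a) Improvement, $p\ge4$.* Let $d=\max(1,\lfloor\frac12\log_2M\rfloor)$, and let $m$ be the largest power of two not exceeding $\max(2,\sqrt R)$. Take $dm$ disjoint cells, indexed by $(i,y)$, each of probability $(\log m)/(32n)$. They fit in $[0,1]$ because $d\le2\log M$ and $m\log m\le4n/\log M$.

Let $(\chi_k(y))$ be a Hadamard matrix of order $m$. For $k\le m$ and $s\in\{-1,1\}^d$, define
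$$\varphi_{k,s}(i,y)=s_i\chi_k(y),$$
and zero outside the cells. Up to sign there are $m2^{d-1}\le M$ such functions, and we take these as the candidates.

For $z\in\{1,\dots,m\}^d$, let $s(k,z)=(\chi_k(z_i))_{i\le d}$. By orthogonality,
$$f_z(i,y):=\frac1m\sum_k\varphi_{k,s(k,z)}(i,y)=1\{y=z_i\}.$$
Thus $\mathbf F$ contains every function that marks one cell in each of the $d$ groups. Lemma 2 applies with $\rho\ge c(d\log m/n)^{1/p}\ge c\,b_p$.

*(b) Improvement, $p<4$ and $M\le\sqrt n$.* We give a construction valid for any $M$ and any $1/n\le q\le1$. Let $d$ be the largest power of two not exceeding $\min(M,\sqrt{nq})$. Take $d$ cells of probability $q/d$, and let the candidates be the rows of a Hadamard matrix on these cells.

Put $t^2=d/(100nq)\le1/d$. A function with values $\pm t$ on the cells has coefficients of $l_2$ norm $t$, hence of $l_1$ norm at most one. Lemma 2 applies with $m=2$. Since $t\ge c\,h(q)$, with $h$ as in Section 5, for any symmetric norm we may take
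$$\rho=t\|1_{(0,q/6)}\|_E\ge c\,h(q)\|1_{(0,q)}\|_E.\tag{20}$$
For $M\le\sqrt n$, choose $q=1$ if $p\le2$ and $q=M^2/n$ if $p>2$. This gives $\rho\ge c\,b_p$.

*(c) Improvement, $p<4$ and $M>\sqrt n$.* Let the candidates be independent Rademacher functions. Put $L=\log(eM/\sqrt n)$ and $d=\lceil\sqrt{n/L}\rceil\le M$. Form $d$ disjoint blocks of $\lfloor M/d\rfloor$ candidates. Each block supplies $m=2\lfloor M/d\rfloor$ atoms, and $L\le\log(2em)\le4\log m$.

Let $f_z$ be $1/(16d)$ times the sum of one atom from each block. Changing one atom gives $n\|f_z-f_{z'}\|_2^2\le L/64\le(\log m)/16$. If at least $d/6$ atoms change, Khintchine's inequality gives
$$\|f_z-f_{z'}\|_p\ge\|f_z-f_{z'}\|_1\ge c\,d^{-1/2}\ge c\,b_p .$$
The last step uses $L\le2n$. Apply Lemma 2.

*(d) Adaptation.* Take $M$ independent Rademacher functions on an interval of length $q$, extended by zero and multiplied by $t\le1$, where $t^2q=(\log M)/(32n)$. Use $q=1$ for $p\le2$ and $t=1$ for $p>2$. Their $L_p$ distances are $2t(q/2)^{1/p}\ge c\,a_p$. Apply Lemma 2 with $d=1$ and $m=M$. □

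*Remark 5.* Sparse patterns also produce an extra logarithm in the margin lower bounds of Grønlund *et al.* (2019). Construction (a) represents the patterns exactly, which makes the oracle risk zero.

**Proof of Corollary 1.** Halving $n$ changes $a_p$ and $b_p$ by bounded factors, and both $a_p^p$ and $b_p^p$ are at least $c/n$. So the failure event in Theorem 1, which contributes at most $2^p/n$, can be absorbed. If $p>\ell+1$, then $n\le e^p$ and the claim is trivial. Assume $p\le\ell+1$.

The original candidates have $L_j\le C_\tau\log M$. For $p\ne2$, the adaptation bound follows from (3) and (4). For $p=2$, use the default candidate, for which $h_0=1/n$, together with (9).

For improvement, let $r$ be the largest grid point not exceeding $p$, and let $\hat f_r$ be the corresponding estimator. Then $p-r\le1/\ell$. The grid contains all integers in its range, so $r\ge4$ exactly when $p\ge4$. For $x\ge0$ we have $x^r\le ex^p+1/n$, as is seen by comparing $x$ with $1/n$. Also $b_r\le Cb_p$. Since $|\hat f_r-f|\le2$, Theorem 2 gives, for $u\in\mathbf F$,
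$$\mathrm E\|\hat f_r-f\|_p^p\le2\,\mathrm E\|\hat f_r-f\|_r^r\le C_p(\|u-f\|_p^r+b_p^r)\le C_p(\|u-f\|_p^p+b_p^p).$$

Each grid estimator has $L_j\le C\log n$. By (4), the last combining step adds at most a multiple of $(\log n/n)^{\min(1,p/2)}$ if $p\ne2$, and of $(\log n)^2/n$ if $p=2$. Because $M\ge n^\tau$, this is at most $C_{p,\tau}b_p^p$. □

**Proof of Theorem 4.** Apply Theorem 1 with $g_0=0$ and $\alpha=1/n$ to the list $\mathcal N_1,\dots,\mathcal N_n$. Give each set total weight $1/n$, spread uniformly over its members. By (12), members of $\mathcal N_s$ have $L_j\le C\min(s,M)\log(Mn)$.

Fix $u\in\mathbf F$ and $q\ge1/n$, and let $s=\lceil h(q)^{-2}\rceil\le n$. Integrating the tail bound (11) from $t=\sqrt{2\log(e/q)/s}$ gives
$$\mathrm E\|u^{(s)}-u\|_{(q)}\le t+\mathrm ET(u^{(s)}-u;t)/q\le C\sqrt{\log(en)}\,h(q).$$
Some member of $\mathcal N_s$ is therefore this close to $u$. Moreover $\min(s,M)/(nq)\le2h(q)^2$. Now (2) yields
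$$\|\tilde f-f\|_{(q)}\le38\|u-f\|_{(q)}+C\sqrt{\log(Mn)}\,h(q).$$
For $q<1/n$ this is trivial, since $h(q)=1$. The upper bound follows from (1).

For the converse, $h(q/2)\le\sqrt2\,h(q)$ and $h=1$ on $(0,1/n]$. Hence
$$h\le\sqrt2\sum_qh(q)1_{(0,q)},$$
where the sum is over $q=2^{-k}\in[1/n,1]$. Some such $q$ has $h(q)\|1_{(0,q)}\|_E\ge c\|h\|_E/\log n$. Apply (20) with this $q$. □
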